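# Sharp Acquisition Time for Stochastic SLAM on the Lie Group with Many Weak Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for every observer that performs simultaneous localization and mapping (SLAM) from velocity and feature measurements, without inertial reference vectors. The $n$ features are independent Gaussian points, always visible, and measured in white noise of intensity $\rho^2$, where $\sqrt n\ll\rho^2\ll n$. The gyroscope has isotropic noise of known variance and a bias uniformly distributed in a ball. A critical time $T_*\propto\rho^4/n$ is identified, with an exact variational formula for its constant. For a vehicle turning at the center of the feature distribution, at diverging times up to $(1-\delta)T_*$, every observer has an asymptotically uniform attitude error and a bias error comparable to the initial one. After $(1+\delta)T_*$, for any translation, the bias can be estimated consistently and the attitude regains a correlation that does not vanish as $\delta\to0$. A spectral observer attains the same order of time under unknown, bounded, time-varying covariance.

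## I. Introduction

A vehicle without a map or an external reference faces a circular problem. Feature measurements can be averaged over time only if the attitude is known, and the attitude can be corrected only if the features are known. With accurate sensors, the first view breaks the circle. With poor sensors, gyroscope noise may erase the attitude before anything has been learned about the map.

The accuracy of SLAM has mainly been studied through the covariance of linear or linearized filters [1]–[3]. Nonlinear observers on Lie groups give stability guarantees for the full kinematics [4], [5]. Brownian velocity noise was treated in [6], using reference vectors from an inertial measurement unit (IMU). Tawhid, Ludher, and Hashim [7] removed the IMU and stated an exponential transient, with an ultimate bound, for the feature residuals and velocity biases. Their measurement model includes feature noise, but their stability analysis uses exact features. This leaves open how quickly an IMU-free observer can converge when the features are noisy too.

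The present paper answers this question for many weak Gaussian features (Assumptions 1 and 2). Let $q^2$ be the gyroscope noise intensity, $\rho^2$ the feature noise intensity, and $\ell$ the spread of the features. The critical time is

$$T_*=\tau_*\frac{q^2\rho^4}{n\ell^4},\qquad \tfrac32\le\tau_*<3,$$

where $\tau_*$ is a universal constant determined by the optimal attitude filter with known reference vectors.

- **Before $T_*$**, for a vehicle turning at the center of the feature distribution, every observer loses the attitude completely. None reduces the mean-square bias error by more than a universal factor (Theorem 1). No restriction is placed on gains, structure, memory, or computation.
- **After $T_*$**, for any translation, the bias error can be driven to zero and the attitude correlation jumps to a positive level (Theorem 2).
- **At large multiples of $T_*$**, a polynomial-time observer recovers the attitude accurately without knowing the gyroscope covariance (Theorem 3).

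The closest earlier results are statistical. High-noise estimation of a point cloud from independently transformed copies is studied in [8], and group synchronization with independent Haar elements in [9], [10]. Mutual information formulas for additive Gaussian matrix models with dependent priors appear in [11], [12]. Those works concern detection, the cloud, or errors averaged over all group elements. Here the rotations form a diffusion with unknown drift, and the targets are that drift and the single current attitude. No earlier sharp threshold of this kind for SLAM is known to the author.

Several tools are borrowed. Lemma 2 adapts Guerra's interpolation as used in [13], the fixed-overlap argument of [14], and its matrix form in [10]. Lemma 3 uses the second-moment method as in [9]. Contiguity up to the exact threshold was proved for independent scalar priors in [15]. That a third moment can force a discontinuous transition is known from [16].

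Section II formulates the problem. Section III proves the lower bound, Section IV constructs the observers, and Section V concludes.

## II. Problem Formulation

| Notation | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | Euclidean or Frobenius inner product and norm |
| $[v]_\times$ | matrix of $w\mapsto v\times w$ |
| $\operatorname{cof}N$ | cofactor matrix of $N$ |
| $\nu(f)$ | integral of $f$ with respect to $\nu$ |
| $Y(I)$ | increment of $Y$ over an interval $I$ |

### A. Preliminaries

Let $dx$ be the Haar probability measure on $\mathbb{SO}(3)$. Then $\int x\,dx=0$ and $\int\langle N,x\rangle x\,dx=N/3$. Every rotation satisfies $\operatorname{cof}x=x$.

For the standard basis $e_k$, put $D_kf(x)=\frac{d}{dt}f(xe^{t[e_k]_\times})|_{t=0}$, $\nabla=(D_1,D_2,D_3)$, and $\Delta=\sum_kD_k^2$. The eigenvalues of $\Delta$ are $-j(j+1)$, $j=0,1,\dots$. The entries of $x$ are eigenfunctions with $j=1$, and products of two entries are sums of eigenfunctions with $j\le2$. Brownian motion on $\mathbb{SO}(3)$ has generator $\Delta/2$. Its transition density tends to $1$ uniformly and exponentially fast.

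### B. Dynamics and Measurements

The attitude and measurement models are those of [7, eqs. (8), (4)], with static features and no feature bias:

$$dR=R[\Omega_m-b]_\times dt-R[q\circ d\beta]_\times,\qquad R_0=\mathbf I_3,\tag{1}$$

$$dY_i=R^\top(\mathrm p_i-P)\,dt+\rho\,dW_i,\qquad i=1,\dots,n.\tag{2}$$

Here $\Omega_m$ is the measured angular velocity, $b$ is its constant bias, and $P$ is the position. Equation (1) is read in the Stratonovich sense, so that $R$ stays on $\mathbb{SO}(3)$. The measured velocities are treated as known deterministic inputs, and $\Omega_m$ is bounded.

**Assumption 1.** The features $\mathrm p_i\sim\mathcal N(0,\ell^2\mathbf I_3)$, the standard Brownian motions $\beta$ and $W_i$, and the bias $b$ are independent. The bias is uniform in the ball of radius $B$. The positive constants $q,\rho,\ell,B$ are known.

An *observer* is any measurable, possibly randomized, rule that produces $\hat R\in\mathbb{SO}(3)$ and $\hat b\in\mathbb R^3$ from the data up to time $T$. This includes every recursive filter run on sampled or smoothed measurements. The errors are $\tilde R=\hat RR_T^\top$ and $\tilde b=b-\hat b$.

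### C. Dynamics in Stochastic Sense

Measure time in units of $q^{-2}$ and length in units of $\ell$, and rescale $Y_i$. Then $q=\ell=1$, and (2) becomes

$$dY_i=\sqrt s\,R^\top(\mathrm p_i-P)\,dt+dW_i,\tag{3}$$

where $s=\ell^2/(q^2\rho^2)$ in the original units.

**Assumption 2.** As $n\to\infty$, one has $ns\to\infty$ and $ns^2\to0$, while $B$ and $\Omega_m$ are fixed.

Thus each feature is weak, but the total signal-to-noise ratio $ns$ diverges. Until Section IV, take $P\equiv0$.

Let $U$ be an independent Haar rotation, and put $X_t=UR_t$ and $z_i=U\mathrm p_i$. The $z_i$ are standard Gaussian and independent of $(X,b)$, and

$$dY_i=\sqrt s\,X_t^\top z_i\,dt+dW_i,\qquad R_t=X_0^\top X_t.$$

Let $\dot\Phi=\Phi[\Omega_m-b]_\times$ with $\Phi_0=\mathbf I_3$. Given $b$, the process $X\Phi^\top$ is a stationary Brownian motion. Replacing $dY_i$ by $\Phi\,dY_i$ therefore reduces the case of known bias to $\Omega_m=b=0$.

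For paths $x,x'$ in $\mathbb{SO}(3)$, define $\varepsilon=sT$ and

$$M(x,x')=\frac1T\int_0^Tx_tx_t'^\top dt,\qquad u_i(x)=\frac1{\sqrt T}\int_0^Tx_t\,dY_i,$$

using jointly measurable versions. The overlap $M$ has operator norm at most $1$ and is unchanged by the reduction above.

Let $\mathbb P_0$ be the law under which $Y$ is pure noise. Under it, the $u_i(x)$ are standard Gaussian with cross-covariance $M(x,x')$. Integrating out $z_i$ gives the likelihood ratio of $Y_i$ given $X=x$:

$$L_i(x)=(1+\varepsilon)^{-3/2}\exp\frac{\varepsilon\|u_i(x)\|^2}{2(1+\varepsilon)}.\tag{4}$$

The same Gaussian calculation gives

$$\mathbb E_0[L_i(x)L_i(x')]=\det(\mathbf I_3-\varepsilon^2MM^\top)^{-1/2},\qquad M=M(x,x').\tag{5}$$

Given $(X,Y)$, the $z_i$ are independent, with

$$z_i\sim\mathcal N\Big(\mu_i(X),\frac{\mathbf I_3}{1+\varepsilon}\Big),\qquad \mu_i(x)=\frac{\sqrt\varepsilon}{1+\varepsilon}u_i(x).\tag{6}$$

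## III. Stochastic Observer Limits

This Section defines the critical time and proves that no observer can beat it. The definition uses an auxiliary problem in which three reference vectors, the columns of a matrix $A$, are known.

**Definition 1.** Let $(X_t)_{t\in\mathbb R}$ be a stationary Brownian motion on $\mathbb{SO}(3)$, observed through

$$d\zeta=X_t^\top A\,dt+dw,\tag{7}$$

where $w$ is an independent standard Brownian motion in $\mathbb R^{3\times3}$. Let $\pi_t$ be the law of $X_t$ given all increments of $\zeta$ before $t$. Put $a(x)=x^\top A$ and

$$\psi(A)=\tfrac12\mathbb E\|\pi_0(a)\|^2,\qquad \Psi(r)=\sup_{\|AA^\top\|=r}\psi(A),$$

$$\tau_*=\inf_{r>0}\frac{r^2}{4\Psi(r)},\qquad T_*=\frac{\tau_*}{ns^2}.\tag{8}$$

Note that $\Psi(r)\le\sqrt3\,r/2$.

**Lemma 1.**

(a) Let $\Lambda_A$ be the likelihood ratio of (7) on $[0,T]$ against pure noise. Under (7), $T^{-1}\log\Lambda_A\to\psi(A)$ in $L^1$.

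(b) $\Psi(r)/r^2\to1/12$ as $r\to0$.

(c) $\tau_*<3$.

**Proof.** Two standard filtering identities are used [17, Chs. 7, 8]. With $\hat a_t=\mathbb E[a(X_t)\mid\text{increments of }\zeta\text{ on }[0,t]]$,

$$\log\Lambda_A=\int_0^T\langle\hat a_t,dv_t\rangle+\tfrac12\int_0^T\|\hat a_t\|^2dt.$$

If $\frac12\Delta\phi=-\lambda\phi$, then

$$d\pi_t(\phi)=-\lambda\pi_t(\phi)\,dt+\langle\operatorname{Cov}_{\pi_t}(\phi,a),dv_t\rangle.$$

In each identity, $v$ is the corresponding innovation Brownian motion.

(a) The stochastic integral has variance $O(T)$. By stationarity and martingale convergence, $\mathbb E\|\hat a_t-\pi_t(a)\|^2\to0$. The bounded process $\pi_t(a)$ is stationary and ergodic, because it is a factor of the mixing process formed by $X$ and the increments of $w$. The ergodic theorem gives (a).

(b) Itô's formula and stationarity give

$$2\lambda\,\mathbb E[\pi_0(\phi)^2]=\mathbb E\|\operatorname{Cov}_{\pi_0}(\phi,a)\|^2.\tag{9}$$

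Hence $\pi_0(\phi)=O(\|A\|)$ in $L^2$ for each nonconstant eigenfunction. The $\pi_0$-covariance of the nine entries of $x$ is therefore $\frac13\mathbf I_9+O(\|A\|)$ in $L^2$. Summing (9) over the entries of $a$, for which $\lambda=1$, yields

$$4\psi(A)=\mathbb E\|\operatorname{Cov}_{\pi_0}(a,a)\|^2=\tfrac13\|AA^\top\|^2\big(1+O(\|A\|)\big).\tag{10}$$

(c) Take $A=\sqrt\gamma\,\mathbf I_3$ and define

$$N=\int_{-\infty}^0e^t\,d\zeta_t^\top=\sqrt\gamma\,S+N_0,\qquad S=\int_{-\infty}^0e^tX_t\,dt.$$

The entries of $N_0$ are independent $\mathcal N(0,\frac12)$. Since $\mathbb E\langle X_t,X_u\rangle=3e^{-|t-u|}$,

$$\mathbb E\langle N,X_0\rangle=\tfrac32\sqrt\gamma,\qquad \mathbb E\|N\|^2=\tfrac92+\tfrac32\gamma.$$

Minors are affine in each entry, so $\mathbb E[\operatorname{cof}N\mid X]=\gamma\operatorname{cof}S$. Likewise,

$$\mathbb E\langle N,\operatorname{cof}N\rangle=3\,\mathbb E\det N=O(\gamma^{3/2}),\qquad \mathbb E\|\operatorname{cof}N\|^2=\tfrac92+O(\gamma).$$

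Let $c$ be the symmetric bilinear map with $c(x,x)=\operatorname{cof}x$. For $t<u<0$, reversibility gives $\mathbb E[X_t\mid X_u,X_0]=e^{t-u}X_u$. Since $\operatorname{cof}X_u=X_u$, it follows that $\mathbb E\langle c(X_t,X_u),X_0\rangle=3e^t$. Therefore

$$\mathbb E\langle\operatorname{cof}S,X_0\rangle=6\iint_{t<u<0}e^{2t+u}\,dt\,du=1.$$

The matrix $\Theta=\frac{\sqrt\gamma}{3}N+\frac{2\gamma}{9}\operatorname{cof}N$ is a function of the data. Consequently,

$$\mathbb E\|\pi_0(x)\|^2\ge2\mathbb E\langle\Theta,X_0\rangle-\mathbb E\|\Theta\|^2=\frac\gamma2+\Big(\frac29-\frac16\Big)\gamma^2+O(\gamma^3).$$

Thus $4\psi(A)>\gamma^2=\frac13\|AA^\top\|^2$ for small $\gamma>0$. ∎

**Remark 1.** For the best linear filter, the first equality in (10) holds with the Riccati covariance, which is at most the prior covariance and approaches it in relative terms as $A\to0$. Using that filter in (8) would give exactly $3$. The strict inequality comes from the group identity $\operatorname{cof}x=x$.

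Fix $\tau_1=(\tau_*+3)/2$. By Lemma 1, there is a universal $r_0>0$ such that

$$\Psi(r)\le\frac{r^2}{4\tau_1}\qquad(0\le r\le r_0).\tag{11}$$

The next three lemmas assume

$$T\to\infty,\qquad\varepsilon=sT\to0,\qquad ns^2T\to\tau\in(0,\infty),\tag{12}$$

so that $n\varepsilon^2=(\tau+o(1))T$. Let $\Pi$ be the law of $X$ given $b$ (*known bias*) or its unconditional law (*unknown bias*). For an interval $J\subset[0,\infty)$, define

$$Z(J)=\int\mathbf 1\{\tau\|M(x,X)\|\in J\}\prod_{i=1}^nL_i(x)\,\Pi(dx),\qquad F(r)=\Psi(r)-\frac{r^2}{4\tau}.$$

Then $Z=Z([0,\infty))$ is the likelihood ratio of $Y$ against $\mathbb P_0$.

**Lemma 2.** For known or unknown bias,

$$\mathbb E\Big(\frac1T\log Z(J)-\sup_JF\Big)_+\to0,\qquad \frac1T\log Z\to\sup_{r\ge0}F(r)\ \text{ in }L^1.$$

**Proof.** *Step 1: replacing one feature.* Fix matrices $A,A_*$, and put $C=AA_*^\top$ and $\Gamma=AA^\top$. Assume $\|C\|=\|\Gamma\|$. Let $H_i=\log L_i$. With fresh independent Brownian motions $w_i$, let

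$$H_i'(x)=\frac1{\sqrt n}\int_0^T\langle x_t^\top A,dw_i\rangle+\frac Tn\Big(\langle C,M(x,X)\rangle-\frac{\|A\|^2}2\Big).$$

Write $\mathbb E_X$ for expectation given $(X,b)$. Under this conditioning the $2n$ fields are independent. Each of them, denoted $H$, satisfies $\mathbb E_Xe^{c|H(x)|/\varepsilon}=O(1)$ for some $c>0$, uniformly in $x$ and $X$.

For any fixed probability measure $\nu$ on paths, it follows that

$$\mathbb E_X\log\nu(e^H)=\mathbb E_X\big[\nu(H)+\tfrac12\nu(H^2)-\tfrac12\nu(H)^2\big]+O(\varepsilon^3),\tag{13}$$

$$\mathbb E_X[(\log\nu(e^H))^2]=O(\varepsilon^2),\tag{14}$$

uniformly in $\nu$. Indeed, on $[0,1]$ the third derivative of $\theta\mapsto\log\nu(e^{\theta H})$ is bounded in absolute value by $8\nu(|H|^3e^{|H|})\nu(e^{|H|})$. This has mean $O(\varepsilon^3)$ by the Cauchy–Schwarz and Jensen inequalities. Equation (14) follows from $\nu(H)\le\log\nu(e^H)\le\nu(e^H-1)$.

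Write $M_1=M(x,X)$ and $M_2=M(x,x')$. Given $X$, the field $u_i$ is centered Gaussian with cross-covariance $M_2+\varepsilon M(x,X)M(x',X)^\top$. Up to errors $O(\varepsilon^3)$,

$$\mathbb E_XH_i(x)=\frac{\varepsilon^2}2\|M_1\|^2-\frac{3\varepsilon^2}4,\qquad \mathbb E_X[H_i(x)H_i(x')]=\frac{\varepsilon^2}2\|M_2\|^2,$$

and $\mathbb E_X[H_i'(x)H_i'(x')]=\frac Tn\langle\Gamma,M_2\rangle$. Substitute these in (13), use $M(x,x)=\mathbf I_3$, and complete the squares:

$$\mathbb E_X\log\frac{\nu(e^{H_i})}{\nu(e^{H_i'})}=\frac{T}{4\tau n}\Big[\nu^{\otimes2}\big(2\|\tau M_1-C\|^2-\|\tau M_2-\Gamma\|^2\big)-\|C\|^2+o(1)\Big].\tag{15}$$

Below, the $H_i$ are replaced by the $H_i'$ one at a time. At each step, $\nu$ is the normalized measure weighted by the other $n-1$ fields. After all replacements, the exponent is

$$\sum_iH_i'(x)=\int_0^T\langle x_t^\top A,d\zeta\rangle-\frac T2\|A\|^2,\qquad d\zeta=X_t^\top A_*\,dt+dw.$$

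Hence $\Lambda'=\Pi(e^{\sum_iH_i'})$ is a probability density with respect to pure noise, evaluated at $\zeta$.

*Step 2: upper bound.* Given any $C$ with singular value decomposition $O_1DO_2^\top$, take $A=O_1D^{1/2}$ and $A_*=O_2D^{1/2}$. Then $\|\Gamma\|=\|A_*A_*^\top\|=\|C\|$.

Let $Z_C$ be the part of $Z$ on which $\|\tau M(x,X)-C\|\le\eta$. If this set is $\Pi$-null, it can be omitted. Otherwise, summing (15) with $\Pi$ restricted to this set, and then removing the restriction, gives

$$\mathbb E_X\log Z_C\le\mathbb E_X\log\Lambda'+\frac{T}{4\tau}(2\eta^2-\|C\|^2)+o(T).$$

Given $b$, the true density of $\zeta$ is $\Lambda_{A_*}$, after the reduction of Section II-C. Thus $\mathbb E[\Lambda'/\Lambda_{A_*}]=1$, and so $\mathbb E(\log\Lambda'-\log\Lambda_{A_*})_+\le1$. By Lemma 1(a),

$$\mathbb E\big(\log\Lambda'-T\Psi(\|C\|)\big)_+=o(T).$$

By (14) and the Efron–Stein inequality, the conditional variance of $\log Z_C$ is $O(n\varepsilon^2)=O(T)$. Therefore

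$$\limsup\mathbb E\big(T^{-1}\log Z_C-F(\|C\|)\big)_+\le\frac{\eta^2}{2\tau}.$$

Cover $\{C:\|C\|\in J,\ \|C\|\le\sqrt3\tau\}$ by finitely many $\eta$-balls centered in that set. Letting $\eta\to0$ proves the first claim.

*Step 3: lower bound.* Let the bias be known, take $A_*=A$, and impose no restriction. Each $\nu$ is now a posterior law of $X$. Hence $M_1$ and $M_2$ have the same distribution, and the mean of the bracket in (15) is at least $-\|\Gamma\|^2+o(1)$. Summing and optimizing over $A$ gives

$$\liminf T^{-1}\mathbb E\log Z\ge\sup F.$$

For unknown bias, $\mathbb E\log Z$ decreases by the mutual information $I(b;Y)$. The data depend on $b$ only through the process $bt+\beta_t$, whose endpoint is sufficient for $b$. Thus $I(b;Y)\le\frac32\log(1+B^2T)=o(T)$. Together with Step 2, this proves convergence in $L^1$. ∎

**Lemma 3.** One has $\tau_*\ge3/2$. Moreover, there is a universal $K_0$ such that, for known bias, $\tau<\tau_*$, and every $L>0$,

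$$\limsup\mathbb P\{Z>L\}\le K_0/L.$$

**Proof.** Let $M$ be the overlap of two independent stationary Brownian motions. By (5),

$$\mathbb EZ(J)\le\mathbb E\big[\mathbf 1\{\tau\|M\|\in J\}\,e^{(\tau+o(1))T\|M\|^2/2}\big].\tag{16}$$

The process averaged in $M$ is stationary with generator $\Delta$. For any matrix $S$, the Feynman–Kac formula and the Rayleigh principle give

$$\mathbb Ee^{T\langle S,M\rangle}\le e^{T\lambda(S)},\qquad\lambda(S)=\sup_{\int g^2=1}\int\big(\langle S,x\rangle g^2-\|\nabla g\|^2\big)dx.$$

*A global bound.* For $g$ as above, put $m=\int xg^2dx$ and $f(x)=\langle m,x\rangle$. Then

$$\|\nabla f\|^2=\|m\|^2-\operatorname{Tr}[(x^\top m)^2]=\|m\|^2-f^2+2\langle x,\operatorname{cof}m\rangle.$$

Since $\det m\le(\|m\|/\sqrt3)^3$,

$$\int\|\nabla f\|^2g^2\le\|m\|^2-\|m\|^4+6\det m\le\tfrac43\|m\|^2.$$

Integration by parts with $\Delta f=-2f$ gives $\|m\|^2=\int g\langle\nabla f,\nabla g\rangle$. By Cauchy–Schwarz, $\int\|\nabla g\|^2\ge\frac34\|m\|^2$, and hence $\lambda(S)\le\|S\|^2/3$.

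For $\tau'<3/2$ and an independent standard Gaussian matrix $N$,

$$\mathbb Ee^{\tau'T\|M\|^2/2}=\mathbb Ee^{\sqrt{\tau'T}\langle N,M\rangle}\le\mathbb Ee^{\tau'\|N\|^2/3}<\infty.$$

Thus $\mathbb E\log Z\le\log\mathbb EZ=O(1)$ whenever $\tau<3/2$. Lemma 2 then gives $\sup F\le0$, which means $\tau\le\tau_*$.

*A local bound.* Let $y$ be the $L^2$ norm of $g-\int g$. The function $\langle S,x\rangle$ has mean zero, $L^2$ norm $\|S\|/\sqrt3$, and supremum at most $\sqrt3\|S\|$. The spectral gap is $2$, so for small $S$,

$$\lambda(S)\le\sup_y\Big[\frac{2\|S\|}{\sqrt3}y-(2-\sqrt3\|S\|)y^2\Big]=\frac{\|S\|^2}{6-3\sqrt3\|S\|}.$$

For a unit matrix $\Theta$, Chernoff's inequality with $S=3\alpha\Theta$ gives

$$\mathbb P\{\langle\Theta,M\rangle\ge\alpha\}\le e^{-(3-O(\alpha))T\alpha^2/2}.$$

Take a sufficiently fine finite net of unit matrices. Since $\tau_1<3$, there are universal $\alpha_0,K_1>0$ such that

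$$\mathbb P\{\|M\|\ge\alpha\}\le K_1e^{-\tau_1T\alpha^2/2}\qquad(0\le\alpha\le\alpha_0).$$

For $\tau<\tau_*$, integrating this tail in (16) shows that eventually

$$\mathbb EZ([0,\tau\alpha_0])\le K_0:=1+\frac{K_1\tau_*}{\tau_1-\tau_*}.$$

Also, (8) gives

$$F(r)\le-\frac{r^2}4\Big(\frac1\tau-\frac1{\tau_*}\Big).\tag{17}$$

By Lemma 2, $Z((\tau\alpha_0,\infty))\to0$ in probability. Markov's inequality finishes the proof. ∎

**Lemma 4.** For known or unknown bias, let $(X',z')$ be a conditionally independent posterior sample of $(X,z)$. Put

$$M=M(X',X),\qquad\Xi=s\sum_iz_i'z_i^\top,\qquad\hat\Xi=s\sum_i\mu_i(X')z_i^\top.$$

(a) Both $\Xi-\tau M$ and $\hat\Xi-\tau M$ tend to zero in $L^2$.

(b) If $\tau<\tau_*$, then $M\to0$ in probability.

(c) If $\tau>\tau_*$, then $\mathbb P\{\tau\|M\|>r_0\}\to1$.

**Proof.** (a) By (6) and conditional independence,

$$\mathbb E\Big\|\Xi-s\sum_i\mu_i(X')\mu_i(X)^\top\Big\|^2\le ns^2\,\mathbb E\|z_1\|^4\to0.$$

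Put $E_i=u_i(X')u_i(X)^\top-M$. Since $ns\varepsilon\to\tau$, the claim for $\Xi$ follows if $\frac1n\sum_iE_i\to0$ in $L^2$. Both $u_i(X)$ and $u_i(X')$ have law $\mathcal N(0,(1+\varepsilon)\mathbf I_3)$, so $\mathbb E\|E_i\|^2=O(1)$. By symmetry, it remains to show that $\mathbb E\langle E_1,E_2\rangle\to0$.

Let $\nu$ be the posterior given $Y_3,\dots,Y_n$, and put $l=L_1L_2$. Given those data, $(Y_1,Y_2,X,X')$ has density $l(x)l(x')/\nu(l)$ with respect to $\mathbb P_0\otimes\nu\otimes\nu$. Under this product law, $\langle E_1,E_2\rangle$ has mean zero and bounded second moment.

By (4), $l(x)$ and $1/l(x)$ tend to $1$ in every $L^k(\mathbb P_0)$ with $k<\infty$, uniformly in $x$. Moreover,

$$|1/\nu(l)-1|\le\nu(1/l)\,\nu(|l-1|).$$

The density therefore tends to $1$ in $L^2$, uniformly in $\nu$. This proves the claim for $\Xi$. Averaging over $z'$ gives the claim for $\hat\Xi$.

(b) One has $\mathbb P\{\tau\|M\|\in J\}=\mathbb E[Z(J)/Z]$. By Lemma 2, this tends to zero whenever $\sup_JF<\sup F$. Apply this to $J=[r,\infty)$ with $r>0$, using (17) and $F(0)=0$.

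(c) Choose $\tau'$ with $\tau_*<\tau'<\min(\tau,\tau_1)$. Some $r$ satisfies $\Psi(r)>r^2/(4\tau')$, and (11) forces $r>r_0$. Hence

$$\sup F>\frac{r_0^2}4\Big(\frac1{\tau'}-\frac1\tau\Big)>\frac{r_0^2}4\Big(\frac1{\tau_1}-\frac1\tau\Big)_+\ge\sup_{[0,r_0]}F.$$

The argument of (b) now applies to $J=[0,r_0]$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold with $P\equiv0$. Suppose that $T\to\infty$ and $\limsup T/T_*<1$.

1. The law of $\tilde R$ converges in total variation to Haar measure, uniformly over all observers, even those that know $b$. In particular, $\mathbb E\operatorname{Tr}\tilde R\to0$.
2. For all sufficiently large $n$, every observer has $\mathbb E\|\tilde b\|^2\ge c_0B^2$, where $c_0>0$ is universal.

**Proof.** An observer may ignore additional features. After increasing $n$, one may therefore assume (12) with $\tau<\tau_*$.

*Attitude.* Fix $\kappa\in(0,\frac12)$. Choose $K$ so that the Brownian transition density at time $K$ lies in $[1-\kappa,1+\kappa]$. Let $\mathcal G$ be generated by $b$ and the data up to $T-K$.

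Given $\mathcal G$, $z$, and $X$ up to $T-K$, the density of $R_T$ lies in that same interval. Hence the law of $R_T$ given $\mathcal G$ is within $\kappa$ of Haar measure. By Bayes' rule, the law of $z$ given $(\mathcal G,R_T)$ has density at most $3$ relative to its law given $\mathcal G$.

Given $(\mathcal G,R_T)$, the remaining increments of $Y$ follow a mixture of shifted Wiener laws. Let $\chi^2$ be its chi-square divergence from pure noise. With two independent samples from this conditional law,

$$1+\chi^2=\mathbb E\Big[\exp\int_{T-K}^T\Big\langle s\sum_iz_i'z_i^\top,\,X_t'X_t^\top\Big\rangle dt\ \Big|\ \mathcal G,R_T\Big].$$

The density bound then gives

$$\mathbb E\chi^2\le9\,\mathbb E\big[e^{\sqrt3K\|\Xi\|}-1\big],\tag{18}$$

where $\Xi$ is that of Lemma 4 for known bias and horizon $T-K$. By that lemma, $\Xi\to0$ in probability.

For uniform integrability, use (6) to write an entry of $\Xi$ as $s\langle\mu'+\xi',\mu+\xi\rangle$, with vectors in $\mathbb R^n$. Here $\xi,\xi'$ are independent centered Gaussians with covariance at most $\mathbf I_n$, and they are independent of $(\mu,\mu')$. Both $s\|\mu\|^2$ and $s\|\mu'\|^2$ are $O(1/n)$ multiples of chi-square variables with $n$ degrees of freedom. Each fixed exponential moment of them is therefore eventually bounded. For fixed real $\theta$,

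$$2|\langle\mu',\mu\rangle|\le\|\mu\|^2+\|\mu'\|^2,\qquad \mathbb Ee^{\theta s\langle\xi',\mu\rangle}\le\mathbb Ee^{\theta^2s^2\|\mu\|^2/2},$$

$$\mathbb Ee^{\theta s\langle\xi',\xi\rangle}\le(1-\theta^2s^2)^{-n/2}\to1,$$

and the other cross term is symmetric. By Hölder's inequality, each fixed exponential moment of $\|\Xi\|$ is eventually bounded. Hence (18) tends to zero.

The joint law of $(b,Y,R_T)$ is thus within $\kappa+o(1)$ of a law under which $R_T$ is Haar and independent of $(b,Y)$. Under that law, $\hat RR_T^\top$ is Haar. Letting $\kappa\to0$ proves the first claim.

*Bias.* The law of $(b,Y)$ has the known-bias density $Z$ relative to a law under which $Y$ is pure noise independent of $b$. Under the latter law, $\|\tilde b\|\le\theta B$ has probability at most $\theta^3$. By Lemma 3,

$$\mathbb P\{\|\tilde b\|\le\theta B\}\le K_0/L+L\theta^3+o(1).$$

Take $L=8K_0$ and $\theta=(4L)^{-1/3}$. The right side is eventually at most $1/2$, so $c_0=\theta^2/2$ works. ∎

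**Remark 2.** Theorem 1 limits any extension of the exponential estimate in [7] to noisy features. Suppose that, in this setting, an observer satisfies $\mathbb E\|\tilde b(t)\|^2\le V_0e^{-\lambda t}+c_0B^2/2$ for all $t$. Then

$$\lambda\le\frac{1+o(1)}{T_*}\log\frac{2V_0}{c_0B^2}.$$

The theorem also covers sufficiently small translational noise. If $P$ is independent of the $W_i$ and $ns\int_0^T\mathbb E\|P\|^2dt\to0$, Girsanov's theorem and Pinsker's inequality show that the law of $(b,R,Y)$ changes by $o(1)$ in total variation.

**Remark 3.** The loss of attitude needs both the unknown map and the absence of reference vectors. Let $I=[T-h,T]$ with $h\le1$. With a known map, $(n\sqrt s\,h)^{-1}\sum_i\mathrm p_iY_i(I)^\top$ estimates $R_T$ with mean-square error $O(h+1/(nsh))$, which vanishes for $h=(ns)^{-1/2}$. With reference vectors $A=\sqrt\gamma\,\mathbf I_3$, one window gives error $O(h+1/(\gamma h))$ whatever the features are.

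## IV. Stochastic Observer Design

This Section shows that $T_*$ is attained. The position $P$ is now arbitrary. Take an $(n-1)\times n$ matrix $O$ whose rows are orthonormal and sum to zero, and replace $Y_i$ by $\sum_jO_{ij}Y_j$. These *contrasts* follow (3) with $P\equiv0$ and $n-1$ independent standard Gaussian features. Both observers below use only the contrasts.

### A. An Observer at the Critical Time

Suppose that $\liminf T/T_*>1$. Fix $\tau\in(\tau_*,3)$ with $\tau/\tau_*<\liminf T/T_*$, and put $t_0=1+\tau/(ns^2)$. Then $T-t_0\to\infty$.

Draw $X'$ from the unknown-bias posterior given the increments on $[1,t_0]$. Put $\hat z_i=\mu_i(X')$, computed on that window. For an interval $I$ outside the window, define

$$G(I)=\frac{\sqrt s}{|I|}\sum_i\hat z_iY_i(I)^\top.\tag{19}$$

This statistic acts as a set of reference vector measurements learned from the features. The design parameters are $h$, $h'$, and $L$.

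For the attitude, put

$$\Theta=G([0,h])^\top G([T-h,T]),\qquad\Theta_L=\Theta\,\mathbf 1\{\|\Theta\|\le L\},$$

and draw $\hat R$ with Haar density $1+\langle\Theta_L,x\rangle/(\sqrt3L)$.

For the bias, let $I_1,I_2,\dots$ be the consecutive intervals of length $h'$ that fit in $[t_0,T]$. Let $\bar\Theta$ and $\bar\omega$ be the averages over $k$ of

$$\Theta_k=G(I_k)^\top G(I_{k+1}),\qquad\omega_k=\frac1{h'^3}\int_{I_k}\int_{I_{k+1}}\int_t^{t'}\Omega_m(u)\,du\,dt'\,dt.$$

Define $\hat b$ by

$$[\bar\omega-\hat b]_\times=\frac{3(\bar\Theta-\bar\Theta^\top)}{2h'\operatorname{Tr}\bar\Theta},\tag{20}$$

followed by projection onto the ball of radius $B$. Set $\hat b=0$ if the denominator vanishes.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $P$ be arbitrary, and suppose that $\liminf T/T_*>1$. For suitable constants $h,L$, and for $h'\to0$ slowly enough,

$$\mathbb E\|\tilde b\|^2\to0,\qquad\liminf\mathbb E\operatorname{Tr}\tilde R\ge m_0>0.$$

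The constant $m_0$ depends only on $B$ and $\sup\|\Omega_m\|$, and not on how close $T$ is to $T_*$.

**Proof.** Lemma 4 applies on $[1,t_0]$. Also, $s\sum_i\|\hat z_i\|^2\to3\tau$ in probability, because $(X',Y)$ and $(X,Y)$ have the same law on that window. Since $\tau\|M\|\le3\sqrt3$, the event

$$\mathcal E=\Big\{r_0/2\le\|\hat\Xi\|\le6,\quad s\sum_i\|\hat z_i\|^2\le10\Big\}$$

has probability tending to one.

Let $\mathcal T$ be generated by $b$, $z$, $X'$, and the path and data on the window. From (19),

$$G(I)=\hat\Xi\bar X_I+N_I,$$

where $\bar X_I$ is the average of $X$ over $I$. Given $\mathcal T$ and $X$, the $N_I$ are centered Gaussian and independent for nonoverlapping intervals. On $\mathcal E$, their conditional mean squares are at most $10/|I|$.

*Attitude.* One has

$$\langle X_0^\top\hat\Xi^\top\hat\Xi X_T,\ R_T\rangle=\|\hat\Xi\|^2.$$

The averages over $[0,h]$ and $[T-h,T]$ differ from $X_0$ and $X_T$ by $O(\sqrt h)$ in mean. The constants depend only on $B$ and $\sup\|\Omega_m\|$. For a small fixed $h$ and large $n$, it follows that

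$$\mathbb E[\langle\Theta,R_T\rangle\mathbf 1_{\mathcal E}]\ge r_0^2/8,\qquad\mathbb E[\|\Theta\|^2\mathbf 1_{\mathcal E}]\le K_2,$$

where $K_2$ depends only on $h$. For a large fixed $L$ and large $n$,

$$\mathbb E\langle\Theta_L,R_T\rangle\ge\frac{r_0^2}8-\frac{\sqrt3K_2}L-\sqrt3L\,\mathbb P(\mathcal E^c)\ge\frac{r_0^2}{16}.$$

The conditional mean of $\hat R$ is $\Theta_L/(3\sqrt3L)$. Hence $m_0=r_0^2/(48\sqrt3L)$ works.

*Bias.* Fix $h'$ and condition on $\mathcal T$, within $\mathcal E$. If $X_t$ had Haar law, then for $t'>t$,

$$\mathbb E[X_t^\top\hat\Xi^\top\hat\Xi X_{t'}]=\tfrac13\|\hat\Xi\|^2e^{-(t'-t)}\Phi_t^\top\Phi_{t'}.$$

After $t_0$, the process $X$ is a diffusion whose law approaches Haar measure exponentially fast from every starting point. The identity therefore holds up to an error exponentially small in $t-t_0$. For the same reason, the covariances of the $\Theta_k$ decay exponentially in the lag. Their number diverges, so Chebyshev's inequality gives

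$$\bar\Theta=\tfrac13\|\hat\Xi\|^2\big((1-h')\mathbf I_3+h'[\bar\omega-b]_\times+O(h'^2)\big)+o_{\mathbb P}(1).$$

Since $\|\hat\Xi\|\ge r_0/2$, equation (20) gives $\tilde b=O(h')+o_{\mathbb P}(1)$. The projected estimate is bounded, so $\limsup\mathbb E\|\tilde b\|^2=O(h'^2)$. A diagonal choice of $h'\to0$ finishes the proof. ∎

At times of order $T_*$ one has $sT\to0$. By (6), each feature then retains almost all of its prior variance, even given the true attitude path. The gyroscope is thus calibrated before any individual feature has been located.

### B. A Spectral Observer for Unknown Covariance

The observer above needs a posterior sample and the value of $q$. The next one needs only three eigenvectors. It applies to any attitude process that starts at $\mathbf I_3$, is independent of the features and their noise, and satisfies

$$\mathbb E\|R_t-R_u\|^2\le\kappa|t-u|\qquad(|t-u|\le1).\tag{21}$$

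This includes (1) with the unknown, bounded, time-varying covariance allowed in [7].

Put $\tau=ns^2T$ and $m=\lceil T\sqrt\tau\rceil$. Split $[0,T]$ into intervals $I_1,\dots,I_m$ of length $h=T/m$. For each contrast, stack the vectors $h^{-1/2}Y_i(I_k)$ into $v_i\in\mathbb R^{3m}$. Form two disjoint groups of $n'=\lfloor(n-1)/2\rfloor$ contrasts, with empirical second-moment matrices $\Sigma_1$ and $\Sigma_2$.

Let $\mathbf U\in\mathbb R^{3m\times3}$ contain three leading orthonormal eigenvectors of $\Sigma_1$. Let $G_k$ be the $k$th $3\times3$ block of

$$\frac{\sqrt m}{\varepsilon}\,\mathbf U^\top(\Sigma_2-\mathbf I_{3m}).$$

Take $\hat R$ to be a rotation nearest to $G_1^\top G_m$.

**Theorem 3.** Consider (3) with independent standard Gaussian features, arbitrary $P$, and an attitude process as in (21). If $n\ge3$, $1\le T\le1/s$, and $\tau=ns^2T\ge1$, then

$$\mathbb E\|\tilde R-\mathbf I_3\|^2\le K_3\frac{1+\kappa}{\sqrt\tau},$$

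where $K_3$ is universal.

**Proof.** Let $\bar R_k$ be the average of $R$ over $I_k$. Let $\mathbf R$ and $\mathbf R_0$ be the $3m\times3$ matrices with blocks $m^{-1/2}\bar R_k^\top$ and $m^{-1/2}R_{kh}^\top$, respectively. The columns of $\mathbf R_0$ are orthonormal, $\|\mathbf R\|_{\rm op}\le1$, and $\mathbb E\|\mathbf R-\mathbf R_0\|^2\le\kappa h$.

Given the attitude path, the $v_i$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma=\mathbf I_{3m}+\varepsilon\mathbf R\mathbf R^\top$. For $n'$ Gaussian samples in dimension $d$, [18, Thm. 4.6.1] gives

$$\mathbb E\|\Sigma_1-\Sigma\|_{\rm op}^2=O\big(\|\Sigma\|_{\rm op}^2(d/n'+d^2/n'^2)\big).$$

Here $\varepsilon\le1$, $m\le2n$, and $m/(n\varepsilon^2)=1/(\tau h)$. With $\eta=\kappa h+1/(\tau h)$, it follows that

$$\mathbb E\big\|\varepsilon^{-1}(\Sigma_1-\mathbf I_{3m})-\mathbf R_0\mathbf R_0^\top\big\|_{\rm op}^2=O(\eta).$$

The projector $\mathbf R_0\mathbf R_0^\top$ has eigengap $1$. By the Davis–Kahan theorem [19], $\|(\mathbf I_{3m}-\mathbf U\mathbf U^\top)\mathbf R_0\|$ is at most $2\sqrt3$ times the operator norm above. Hence $N=\mathbf U^\top\mathbf R$ satisfies

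$$\|N\|_{\rm op}\le1,\qquad\mathbb E\|N^\top N-\mathbf I_3\|^2=O(\eta).$$

Given the path and the first group, $G_k$ has mean $N\bar R_k$. Its deviation $d_k=\|G_k-N\bar R_k\|$ has mean square $O(m/(n'\varepsilon^2))=O(\eta)$. Moreover,

$$\|G_1^\top G_m-R_T\|\le d_1+d_m+d_1d_m+\|N^\top N-\mathbf I_3\|+\|\bar R_1-\mathbf I_3\|+\|\bar R_m-R_T\|.$$

The error $\|\hat R-R_T\|$ is at most twice this quantity and at most $2\sqrt3$. Since $\min(d_1d_m,1)\le d_1+d_m$, its mean square is $O(\eta)$. Finally, $\frac12\tau^{-1/2}\le h\le\tau^{-1/2}$, which gives the claim. ∎

## V. Conclusion

The acquisition time of IMU-free stochastic SLAM has been determined for many weak Gaussian features and isotropic gyroscope noise, in the worst case over translations. Before $T_*$, every observer loses the attitude and fails to learn the gyroscope bias. After $T_*$, the bias can be learned and the attitude correlation returns discontinuously.

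The lower bound is proved for a vehicle that stays at, or very near, the center of the feature distribution. Other translations may allow earlier acquisition. The exact threshold is attained by posterior sampling, whereas the spectral observer attains only its order. Whether a polynomial-time or recursive observer can reach $T_*$ remains open.
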